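\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Soft Screening and the Optimal Cost of\\ Sparse Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening is meant to make an online solver pay only for the features that matter. We determine how far this saving can go for smooth convex losses with group-decomposable regularizers. Let $\delta_j\ge0$ be the slack of feature $j$ in the optimality condition of the expected loss. We give a one-pass algorithm that reaches accuracy $\eps$ in total time $\Ot\big(\eps^{-2}+\sum_j(\delta_j+\eps)^{-2}\big)$. It does not know the slacks, and it needs no strong convexity, restricted eigenvalue, uniqueness or non-degeneracy condition. For every list of slacks, the bound is optimal over this class of losses, up to logarithms and the additive $\eps^{-2}$. The algorithm reads unpromising features less and less often instead of removing them, and so it also keeps $\Ot(\sqrt T)$ regret on adversarial data. Removal alone cannot match this cost. On a problem with one active feature and $n-1$ features of slack $\delta$, every safe elimination scheme makes order $n\delta^{-4}$ reads before it removes anything, whereas we safely identify the support in time $\Ot(n\delta^{-2}+\delta^{-4})$.
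\end{abstract}

\section{Introduction}

\subsection{Background}

In large regression problems most features are absent from the solution, yet a stochastic gradient method processes all of them at every step. We study how much of this work is necessary for the problem
\begin{equation}\label{eq:P}\tag{$P_\lambda$}
\min_{\beta}\ \big\{P(\beta)=F(\beta)+\lambda\Omega(\beta)\big\},\qquad F(\beta)=\E_{(x,y)\sim\Lambda}\,f_y(x^\top\beta).
\end{equation}
The vectors $\beta$ and $x$ are split into $n$ blocks $\beta_j$ and $x_j$, which we call \emph{features}. Writing $\|\cdot\|$ for the Euclidean norm, we assume the following.
\begin{enumerate}[label=(\textbf{H.\arabic*}),leftmargin=4em]
\item Each $f_y$ is convex, $f_y'$ is $1$-Lipschitz, and $|f_y'|\le1$ on $[-1,1]$.
\item $\Omega(\beta)=\sum_{j=1}^n\Omega_j(\beta_j)$ for norms $\Omega_j\ge\|\cdot\|$. Moreover $\|x_j\|\le1$ and $0<\lambda\le1$.
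\item $P$ has a finite minimum $P^\star$, attained at some $\beta^\star$ with $\Omega(\beta^\star)\le1$.
\end{enumerate}
Up to scaling (Remark \ref{rmk:scale}), this is the setting of Liang and Poon \cite{LP}. It covers the squared, logistic, Huber and squared hinge losses with the $\ell_1$, group and sparse-group penalties. The \emph{margin} of feature $j$ is
\[
\delta_j=\lambda-\Omega_j^D\big(\nabla_jF(\beta^\star)\big)\in[0,\lambda],
\]
where $\Omega_j^D$ is the dual norm. A feature with $\delta_j>0$ vanishes in every minimizer. The other features are called \emph{saturated}, and $\kappa$ denotes their number.

\subsubsection{Cost reduction via screening}

Safe screening \cite{EVR} removes features once they are certified to vanish. Gap-safe rules \cite{NFGS} use a region whose radius is the square root of the duality gap, so they remove feature $j$ once the gap is of order $\delta_j^2$ \cite{NFS}. At the stochastic rate $t^{-1/2}$ this takes $\delta_j^{-4}$ samples. Liang and Poon \cite{LP} adapted these rules to online algorithms, with the aim of lowering the cost per iteration from $n$ to $\kappa$. Their rule is safe for a running empirical objective but not necessarily for \eqref{eq:P}, and it comes with no bound on the total cost.

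Dual averaging \cite{Xiao,LW,DR} and the normal map method \cite{QJM} identify the support in finite time under non-degeneracy conditions, but they compute every coordinate of every gradient. Algorithms that observe only a few features per sample need $\Ot(n\eps^{-2})$ observations in total for the LASSO \cite{HK}. Better bounds are known under restricted strong convexity \cite{MS}.

There is a natural benchmark. If $\beta^\star$ were given, checking the optimality condition of feature $j$ to tolerance $\eps$ would take about $(\delta_j+\eps)^{-2}$ observations of that feature. The sum of these terms is the complexity of best-arm identification \cite{EMM,MT}, which corresponds to a linear loss; see also \cite{SB} for selecting one predictor from a list. In regression the gradient depends on the unknown solution and on all features at once. As a result, the status of a feature with margin $\delta$ can be impossible to decide from fewer than order $\delta^{-4}$ samples (Theorem \ref{thm:elim}).

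\subsection{Our contributions}

We show that the benchmark can nevertheless be attained.
\begin{enumerate}[label=(\roman*)]
\item We give an online algorithm, \emph{soft screening}, that solves \eqref{eq:P} to accuracy $\eps$ at total cost
\begin{equation}\label{eq:main}
\Ot\Big(\frac1{\eps^2}+\sum_{j=1}^n\frac1{(\delta_j+\eps)^2}\Big)
\end{equation}
(Theorem \ref{thm:main}). The cost counts both feature reads and arithmetic. If the positive margins are at least $\delta$, then $T$ iterations cost $\Ot((\kappa+1)T+n\delta^{-2})$. The same algorithm has regret $\Ot(\sqrt T)$ on arbitrary data, and its cost bound extends to corrupted samples.
\item At no extra cost beyond logarithms, we obtain a screening rule that is safe for \eqref{eq:P} itself and identifies the saturated features in finite time (Theorem \ref{thm:id}).
\item We prove that the sum in \eqref{eq:main} is necessary for every list of margins (Theorem \ref{thm:lower}). We also prove that every safe scheme that reads all features it has not yet removed can be slower by a factor $\delta^{-2}$, up to logarithms (Theorem \ref{thm:elim}).
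\end{enumerate}
For example, let $\delta_j\asymp j/n$ and $\eps\ge1/n$. Up to logarithms, the cost bound is $n\eps^{-2}$ without screening, $n\eps^{-3/2}$ if feature $j$ is removed after $\delta_j^{-4}$ samples, and $n\eps^{-1}$ with soft screening.

\begin{remark}
Several of our tools come from elsewhere. The weight update is the Prod rule with one rate per expert \cite{GSE}. Optimistic biases \cite{ACFS} and increasing rates \cite{ALNS} are standard in adversarial bandits. Using the regret to bound the weight of suboptimal actions is the self-bounding argument of \cite{ZS}, which was applied to mixed solutions in \cite{ILTW}. Our gradient estimate is a randomized telescoping sum as in \cite{RG}. Working-set methods \cite{JG,MGS} also concentrate effort on a few features without certifying the rest. The new ingredient is the rule \eqref{eq:rule} that sets the reading rates. It controls the regret and the cost together (Lemmas \ref{lem:load} and \ref{lem:count}), without ever estimating $\nabla F(\beta^\star)$.
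\end{remark}

\paragraph{Paper organization}
Section \ref{sec:margins} fixes the cost model and records two properties of margins. Section \ref{sec:soft} presents the algorithm and its guarantees, and Section \ref{sec:lower} the lower bounds. All proofs are in the appendix.

\section{Margins and cost for sparse regularization}\label{sec:margins}

\subsection{The cost model}

Samples arrive one at a time. An algorithm sees $y_t$ and adaptively chooses which features $x_{t,j}$ to \emph{read}. One \emph{operation} is a read, a real arithmetic operation, a uniform random draw, a vector operation on one block, or a Euclidean projection $\Pi_j$ onto $V_j=\{v:\Omega_j(v)\le1\}$. For the $\ell_1$-norm each of these takes constant time. The symbols $\lesssim$ and $O$ hide absolute constants. The symbol $\Ot$ also hides powers of the logarithms of $n$, of the horizon or inverse accuracy, and of the inverse failure probability.

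\begin{remark}\label{rmk:scale}
Suppose $\|x_j\|\le X$, $\Omega(\beta^\star)\le R$, $f_y'$ is $L$-Lipschitz, and $|f_y'|\le G$ on $[-RX,RX]$. For a nonnegative loss, any $R\ge F(0)/\lambda$ is valid. Put $M=\max\{\lambda,GX,LRX^2\}$. Replacing $\beta$, $x$, $P$ by $\beta/R$, $x/X$, $P/(RM)$ gives (H.1)--(H.3), with margins $\delta_j/M$ and accuracy $\eps/(RM)$.
\end{remark}

\subsection{Growth around the solution}

Add a dummy feature $0$, with $x_0=0$, $V_0=\{0\}$ and $\delta_0=\lambda_0=0$, and put $\lambda_j=\lambda$ for $j\ge1$. Unless stated otherwise, sums over features now run over $0\le j\le n$.

\begin{lemma}\label{lem:growth}
\begin{enumerate}[label=\rm(\roman*)]
\item If $\beta_j=w_jv_j$ with $w_j\ge0$ and $v_j\in V_j$, then
\[
F(\beta)+\sum_j\lambda_jw_j-P^\star\ \ge\ \sum_j\delta_jw_j .
\]
\item For all $\beta$ and $j$, \ $\|\nabla_jF(\beta)-\nabla_jF(\beta^\star)\|^2\le2(P(\beta)-P^\star)$.
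\end{enumerate}
\end{lemma}

By (ii), the margins do not depend on the choice of minimizer. Gap-safe rules rest on an inequality of type (ii), which is informative at accuracy $\delta_j^2$. Soft screening uses only (i), which is already informative at accuracy $\delta_j$.

\section{Soft screening for online algorithms}\label{sec:soft}

This section proceeds in three steps.
\begin{enumerate}
\item Sections \ref{sec:res} and \ref{sec:proc} define the reading rates, the gradient estimate and the algorithm.
\item Section \ref{sec:conv} bounds the regret and the cost.
\item Section \ref{sec:id} turns the output into a safe screening rule.
\end{enumerate}

\subsection{Resolutions and gradient estimates}\label{sec:res}

Fix $\alpha\in(0,1/2]$ and $c=10^{-3}$. The algorithm runs in epochs $k=0,1,\dots$ of $T_k$ rounds, where
\[
\eps_k=2^{-k},\qquad B_k=2\ln\frac{8(n+1)2^k}{\alpha},\qquad A_k=\Big\lceil\frac{8B_{k+1}}{c}\Big\rceil,\qquad T_k=A_k4^k .
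\]
The iterate has blocks $w_jv_j$, where $w$ is a probability vector on $\{0,\dots,n\}$ and $v_j\in V_j$.

Each feature has a \emph{resolution} $s_j$, a power of two that starts at $1$ and never decreases. The feature is read about $s_j^2$ times per epoch, up to logarithms, so its average gradient is known to precision about $1/s_j$. To compensate, its penalty is discounted by $1/s_j$. If it attracts too much weight under this discount, its resolution is raised.

\subsubsection{The promotion rule}

In epoch $k$ write $\psi_j=\eps_ks_j$. Let $m_j$ be the sum of $w_j/T_k$ over the rounds of the epoch so far, including the current one. Define
\[
\Theta_k=\big\{2^{-i}:0\le i\le k+\lceil\log_2(n+1)\rceil\big\},\qquad J_\tau=\{j:m_j\ge\tau\}.
\]
The rule is:
\begin{equation}\label{eq:rule}
\text{for every $\tau\in\Theta_k$ and $j\in J_\tau$, double $s_j$ as long as $\psi_j<\tau|J_\tau|$.}
\end{equation}
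Since $\tau|J_\tau|\le\sum_jm_j\le1$, we always have $\psi_j=2^{-\ell_j}$ for a \emph{level} $\ell_j\in\{0,\dots,k\}$.

\subsubsection{An online estimate of the gradient}

Let $W_\ell$ be the total weight of the features of level $\ell$, and put
\begin{equation}\label{eq:H}
H=\sum_j\frac{w_j}{\psi_j}=\sum_{\ell=0}^k2^\ell W_\ell\ge1,\qquad p_\ell=\min\{1,H4^{-\ell}\}.
\end{equation}
Given a sample $(x,y)$, draw one uniform variable $U\in[0,1]$ and read all levels $\ell$ with $U\le p_\ell$. Define
\[
\chi_\ell=\frac{\mathbf 1\{U\le p_\ell\}}{p_\ell},\qquad \phi_\ell=f_y'\Big(\sum_{j:\,\ell_j\le\ell}w_j\ip{x_j}{v_j}\Big),
\]
\begin{equation}\label{eq:g}
g_j=\Big(\chi_{\ell_j}\phi_{\ell_j}+\sum_{i=\ell_j+1}^k\chi_i(\phi_i-\phi_{i-1})\Big)x_j .
\end{equation}
Because $p_\ell$ is nonincreasing in $\ell$, only features that were read enter \eqref{eq:g}, and $g_j=0$ if $j$ was not read. The expectation of $g_j$ over $U$ is $\phi_kx_j=f_y'(x^\top\beta)x_j$, where $\beta$ is the current iterate.

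\subsection{Soft screening procedure}\label{sec:proc}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: soft screening.} Set $s_j=1$ for all $j$. At the start of epoch $k$, set $a_j=1$, $v_j=0$ and $m_j=0$ for all $j$. In each of its $T_k$ rounds $t$:
\begin{enumerate}
\item Put $w_j=a_j/\sum_ia_i$. The iterate is $\beta_t=(w_jv_j)_{j=1}^n$.
\item Add $w_j/T_k$ to each $m_j$, then apply \eqref{eq:rule}.
\item Compute \eqref{eq:H}, draw $U_t$, and form \eqref{eq:g} from $(x_t,y_t)$.
\item With $e_j=\ip{g_j}{v_j}+\lambda_j-1/s_j$, \ $r_j=\sum_iw_ie_i-e_j$ \ and \ $\eta_j=c\,\eps_k\psi_j$, update
\[
a_j\leftarrow a_j(1+\eta_jr_j),\qquad v_j\leftarrow\Pi_j(v_j-\eta_jg_j).
\]
\end{enumerate}
\end{minipage}}
\end{center}

As written, each round touches all features. Appendix \ref{app:impl} gives an exact lazy implementation, which stores $\beta_t$ implicitly and uses $\Ot(n)$ blocks of memory.

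\subsection{Convergence and cost results}\label{sec:conv}

Let $\Gamma_k=1+2|\Theta_k|(1+\ln(n+1))$. A subscript $t$ marks the value used in round $t$. The first lemma says that rarely read features carry little weight on average, whatever the data.

\begin{lemma}\label{lem:load}
The sum of $H_t$ over the rounds of epoch $k$ is at most $\Gamma_kT_k$.
\end{lemma}

In the second lemma, $(x_t,y_t)$ may be chosen by an adversary who knows the past but not $U_t$. Fix $v_j^*\in V_j$, put $\theta_t=f'_{y_t}(x_t^\top\beta_t)$, and define the linearized regret
\[
\rho_{t,j}=\theta_tx_t^\top\beta_t+\sum_i\lambda_iw_{t,i}-\theta_t\ip{x_{t,j}}{v_j^*}-\lambda_j .
\]

\begin{lemma}\label{lem:regret}
With probability at least $1-\alpha/4$, for every $j$, every $K$ and every round $T$ of epoch $K$,
\[
\sum_{t\le T}\rho_{t,j}\le5\Gamma_K\eps_KT_K .
\]
\end{lemma}

The third lemma charges promotions to features of small margin. A particular feature of large margin may be read often, but few such features can be.

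\begin{lemma}\label{lem:count}
Let $T$ be a round of epoch $K$, and let $D,D'>0$ or $D>D'=0$. Suppose that, up to round $T$, the inequality $\sum_j\delta_jm_j\le\eps_k(D+D'\eps_k)$ holds throughout each epoch $k$. Then at round $T$, for every power of two $\sigma\ge2$,
\[
\#\{j:s_j\ge\sigma\}\ \le\ 2(K+1)\cdot\#\Big\{j:\delta_j\le\frac{4D}\sigma+\frac{4D'}{\sigma^2}\Big\}.
\]
\end{lemma}

Together these lemmas give our main result. Let $\LL=\ln(2nT/\alpha)$ and $\bar\beta_T=\frac1T\sum_{t\le T}\beta_t$.

\begin{theorem}\label{thm:main}
Assume {\rm(H.1)} and {\rm(H.2)} for all data seen by Algorithm 1.
\begin{enumerate}[label=\rm(\roman*)]
\item Let the data be adversarial, and fix $\beta$ with $\Omega(\beta)\le1$. With probability at least $1-\alpha$, for all $T$,
\[
\sum_{t\le T}\big(f_{y_t}(x_t^\top\beta_t)+\lambda\Omega(\beta_t)\big)-\sum_{t\le T}\big(f_{y_t}(x_t^\top\beta)+\lambda\Omega(\beta)\big)\lesssim\LL^{5/2}\sqrt T .
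\]
\item Let the data be drawn independently from $\Lambda$, and assume {\rm(H.3)}. An adversary who knows the past and the current sample may replace that sample. Let $C\ge0$ be the number of replacements up to round $T$. With probability at least $1-\alpha$, for all $T$,
\[
P(\bar\beta_T)-P^\star\lesssim\frac{\LL^{5/2}}{\sqrt T}+\frac CT ,
\]
and running $T$ rounds and returning $\bar\beta_T$ takes $O(\LL^9\,\Xi)$ reads and $O(\LL^{10}\,\Xi)$ operations, where
\[
\Xi=T+\sum_{j=1}^n\min\Big\{T,\ \frac1{\delta_j^2}+\frac C{\delta_j}\Big\}
\]
and the minimum is $T$ when $\delta_j=0$.
\end{enumerate}
\end{theorem}

Taking $C=0$ and $T=\Ot(\eps^{-2})$ gives \eqref{eq:main}. If $\Lambda$ is uniform on a finite data set, the same bound holds for the empirical problem, independently of the number of data points.

The algorithm never needs the exact value of $x_t^\top\beta_t$. When a prediction is required in every round, it can be obtained by sampling.

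\begin{proposition}\label{prop:pred}
There are randomized predictions $\hat z_t$, computed without $y_t$, for which Theorem {\rm\ref{thm:main}(i)} holds with $\hat z_t$ in place of $x_t^\top\beta_t$. In the setting of Theorem {\rm\ref{thm:main}(ii)} with $C=0$, with probability at least $1-\alpha$ they take $\Ot((\kappa_\delta+1)T+\sqrt T\delta^{-2})$ additional reads for every $\delta>0$, where $\kappa_\delta=\#\{j\ge1:\delta_j<\delta\}$.
\end{proposition}

\subsection{Safe identification}\label{sec:id}

Once an accurate point is available, a gap-safe test \cite{NFGS} can be run by successive elimination \cite{EMM} within the same budget.

\begin{theorem}\label{thm:id}
Assume {\rm(H.1)--(H.3)} and independent samples, and let $r\in\{1,\frac12,\frac14,\dots\}$. There is a one-pass algorithm that, with probability at least $1-\alpha$, uses $\Ot\big(r^{-4}+\sum_{j=1}^n\min\{r^{-4},\delta_j^{-2}\}\big)$ operations and returns a set $\mathcal S$ and a point $\hat\beta$ with
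\[
\{j:\delta_j>7r\}\subseteq\mathcal S\subseteq\{j:\delta_j>r\},\qquad \hat\beta_{\mathcal S}=0,\qquad P(\hat\beta)-P^\star\le r^2 .
\]
\end{theorem}

\begin{remark}
Run this algorithm for $r=1,\frac12,\dots$ with failure probabilities $\alpha r/2$. With probability at least $1-\alpha$, no feature used by any minimizer is ever discarded. If $\delta$ is the smallest positive margin, the surviving features are exactly the saturated ones after
\begin{equation}\label{eq:idcost}
\Ot\Big(\sum_{\delta_j>0}\delta_j^{-2}+(\kappa+1)\delta^{-4}\Big)
\end{equation}
operations. Any other solver can be run on the survivors, for instance one with a faster rate for the squared loss.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $\Omega$ is the $\ell_1$-norm. The Huber loss is $f_y(z)=h(z-y)$, where $h(0)=0$ and $h'(u)$ is $u$ clipped to $[-\frac14,\frac14]$. A distribution is \emph{admissible} if (H.1)--(H.3) hold.

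\subsection{Arbitrary algorithms}

Fix the loss and $\lambda$. Call an algorithm \emph{$\eps$-accurate} if, for every admissible distribution, it stops almost surely and returns a point of the unit $\ell_1$-ball that is $\eps$-optimal with probability at least $3/4$. Let $N_j$ be the number of times it reads feature $j$.

\begin{theorem}\label{thm:lower}
Let $\lambda=1/8$, $\delta_1,\dots,\delta_n\in[0,\lambda]$ and $0<\eps\le1/128$. For each loss below, there is an admissible distribution with exactly these margins on which every $\eps$-accurate algorithm satisfies the stated bound.
\begin{enumerate}[label=\rm(\roman*)]
\item Huber loss: $\E N_j\gtrsim(\delta_j+\eps)^{-2}$ for all but at most one $j$.
\item Squared loss $f_y(z)=(z-y)^2/4$: $\E N_j\gtrsim\delta_j^{-2}$ for every $j$ with $\delta_j^2>2\eps$.
\end{enumerate}
\end{theorem}

By (i), the bound \eqref{eq:main} is optimal up to logarithms and an additive $O(\eps^{-2})$. The additive term is absorbed as soon as two margins are at most $\eps$. By (ii), the sum in \eqref{eq:idcost} is also necessary for solving the LASSO to high accuracy.

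\subsection{Elimination schemes}

A screening rule is \emph{safe} if, for every admissible distribution with a unique minimizer, with probability at least $3/4$ it never discards a feature in the support. An \emph{elimination scheme} reads, in every sample, all features that its rule has not discarded. We place no limit on its memory or computation.

\begin{theorem}\label{thm:elim}
There is an absolute constant $c_0>0$ with the following property. Take the Huber loss, $\lambda=1/16$, $n\ge2$ and $0<\delta\le1/200$. There is an admissible distribution whose unique minimizer has support $\{1\}$, with $\delta_2=\dots=\delta_n=\delta$, on which every safe rule, with probability at least $1/2$, discards nothing during the first $\lfloor c_0\delta^{-4}\rfloor$ samples.
\end{theorem}

On this distribution, a safe elimination scheme makes $n\lfloor c_0\delta^{-4}\rfloor$ reads with probability at least $1/2$ before it saves anything. The cost \eqref{eq:idcost} of complete identification is $\Ot(n\delta^{-2}+\delta^{-4})$. The theorem also shows that a term $\delta^{-4}$ is needed in \eqref{eq:idcost}.

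\section{Conclusion}

For smooth convex losses, solving a sparse online regression problem costs about as much as checking its optimality conditions at a known solution. This is achieved by varying how often each feature is read, and it cannot be achieved by safe elimination alone. Our optimality statement is over the class (H.1). For a particular loss such as the squared loss, features with $\delta_j\lesssim\sqrt\eps$ may be cheaper than \eqref{eq:main} indicates, and we do not determine their optimal cost. We have not optimized constants or logarithmic factors, and we make no claim about practical running times.

\appendix
\section{Appendix}

\subsection{Preliminary}

We use four standard results.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever exceeds $1/p$ with probability at most $p$.
\item \emph{Maximal Azuma inequality.} A martingale started at $0$, with $N$ increments bounded by $b$, ever exceeds $b\sqrt{2Nu}$ with probability at most $e^{-u}$.
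\item \emph{Vector Hoeffding inequality} \cite{Pin}. The average of $N$ independent centered vectors of Euclidean norm at most $2$ has norm at least $u$ with probability at most $2e^{-Nu^2/8}$.
\item \emph{Change of measure} \cite[Lemma 1]{KCG}. Let an algorithm draw adaptively from independent sources and stop almost surely. Suppose that $\PP$ and $\PP'$ differ only in source $j$, whose laws $\nu,\nu'$ are mutually absolutely continuous. Then $\E[N_j]\,\mathrm{KL}(\nu,\nu')\ge\mathrm{kl}(\PP(E),\PP'(E))$ for every event $E$ determined by the run, where $\mathrm{kl}$ is the binary relative entropy.
\end{itemize}
For laws on $\{\pm1\}$ with means $\mu$ and $\mu'$, comparison with the $\chi^2$-divergence gives
\begin{equation}\label{eq:KL}
\mathrm{KL}\le(\mu-\mu')^2/(1-\mu'^2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Optimality gives $-\nabla F(\beta^\star)\in\lambda\partial\Omega(\beta^\star)$. Hence $\delta_j\ge0$ and $\ip{\nabla F(\beta^\star)}{\beta^\star}=-\lambda\Omega(\beta^\star)$. By convexity,
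\[
F(\beta)\ge P^\star+\ip{\nabla F(\beta^\star)}{\beta}\ge P^\star-\sum_{j\ge1}(\lambda-\delta_j)w_j,
\]
which is (i). For (ii), convexity and smoothness give
\[
(f_y'(a)-f_y'(b))^2\le2\big(f_y(a)-f_y(b)-f_y'(b)(a-b)\big).
\]
Take $a=x^\top\beta$ and $b=x^\top\beta^\star$. The expectation of the left side bounds $\|\nabla_jF(\beta)-\nabla_jF(\beta^\star)\|^2$, since $\|x_j\|\le1$. The expectation of the right side is at most $2(P(\beta)-P^\star)$, by the subgradient inequality for $\lambda\Omega$ at $\beta^\star$.
\end{proof}

\subsection{Proofs of the lemmas of Section \ref{sec:conv}}

\begin{proof}[Proof of Lemma \ref{lem:load}]
We bound $\sum_{t,j}w_{t,j}/(T_k\psi_{t,j})$ by classifying each pair $(t,j)$ according to the value of $m_j$ after step 2 of round $t$.

Let $\tau_0=\min\Theta_k\le2^{-k}/(n+1)$. For fixed $j$, the increments $w_{t,j}/T_k$ over rounds with $m_j<\tau_0$ sum to at most $\tau_0$. Since $1/\psi_j\le2^k$, all such pairs together contribute at most $1$.

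Every other pair has $\tau\le m_j<2\tau$ for one $\tau\in\Theta_k$. Fix $\tau$, and let $j$ be the $i$-th feature to enter $J_\tau$, with ties broken arbitrarily. In the rounds with $\tau\le m_j<2\tau$, rule \eqref{eq:rule} gives $\psi_j\ge\tau i$, and the increments of $m_j$ sum to less than $2\tau$. These rounds contribute at most $2/i$. Summing over $i\le n+1$ and over $\tau$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regret}]
Fix $j$ and an epoch $k$. Write $\eps,\psi,s,\eta$ for $\eps_k,\psi_j,s_j,\eta_j$. Let $\E_t$ denote expectation over $U_t$, given the past and $(x_t,y_t)$.

\paragraph{Step 1: moments.}
Put $Y=\sum_\ell\chi_\ell W_\ell$ and $Q=\chi_{\ell_j}+Y+1$. By (H.1) and (H.2), $|\phi_\ell|\le1$ and $|\phi_\ell-\phi_{\ell-1}|\le W_\ell$. Thus $\|g_i\|\le\chi_{\ell_i}+Y$ for every $i$, and $\sum_iw_i\|g_i\|\le2Y$. Since $\lambda_i$ and $1/s_i$ lie in $[0,1]$,
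\[
\|g_j\|\le Q,\qquad |r_j|\le2Y+(\chi_{\ell_j}+Y)+2\le3Q .
\]
As $H\ge1$, both $\chi_{\ell_j}$ and $\E_t\chi_{\ell_j}^2$ are at most $1/p_{\ell_j}\le\psi^{-2}$. By \eqref{eq:H} and Minkowski's inequality,
\[
Y\le\sum_\ell W_\ell\Big(1+\frac{4^\ell}H\Big)\le1+2^k,\qquad
(\E_tY^2)^{1/2}\le\sum_\ell W_\ell\Big(1+\frac{2^\ell}{\sqrt H}\Big)\le2\sqrt H .
\]
Using $\eps\le\psi\le1$, we obtain
\begin{equation}\label{eq:mom}
\eta Q\le c\,\eps\psi(\psi^{-2}+2^k+2)\le4c,\qquad \E_tQ^2\le3\psi^{-2}+15H .
\end{equation}
In particular $|\eta r_j|\le1/2$. This holds for every $j$, so all weights stay positive.

\paragraph{Step 2: a pathwise inequality.}
The potential $\sum_ia_i/\psi_i$ starts the epoch at a value at most $(n+1)2^k$. Promotions decrease it. Step 4 of the algorithm changes it by $c\eps\sum_ia_ir_i=0$. Hence $a_j\le(n+1)2^k$ throughout.

In what follows, sums run over any initial segment of the epoch. The inequality $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ gives
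\[
\sum_t(\eta r_j-9\eta^2Q^2)\le\ln((n+1)2^k).
\]
Since $\Pi_j$ is nonexpansive, the updated vector $v_j^+$ satisfies
\[
\eta\ip{g_j}{v_j-v_j^*}-\tfrac12\eta^2Q^2\le\tfrac12\|v_j-v_j^*\|^2-\tfrac12\|v_j^+-v_j^*\|^2 .
\]
Put $\xi=\eta(r_j+\ip{g_j}{v_j-v_j^*})$ and $X=\xi-10\eta^2Q^2$. Telescoping and adding the two bounds yields
\begin{equation}\label{eq:path}
\sum_tX_t\le\ln((n+1)2^k)+1 .
\end{equation}

\paragraph{Step 3: concentration.}
We have $|\xi|\le5\eta Q$, so $|X|\le6\eta Q\le1$ by \eqref{eq:mom}. Therefore
\[
\E_te^{-X}\le1-\E_tX+\E_tX^2\le\exp\big(-\E_t\xi+46\eta^2\E_tQ^2\big).
\]
The estimate \eqref{eq:g} is unbiased and $\sum_iw_i/s_i=\eps H$, so $\E_t\xi=\eta(\rho_{t,j}-\eps H+1/s)$. By \eqref{eq:mom},
\[
46\eta\,\E_tQ^2\le\frac{138c}{s}+690c\,\eps H\le\frac1{2s}+\eps H .
\]
Set $d_t=\rho_{t,j}-2\eps H_t+1/(2s_t)$. The last three facts show that $\exp\sum_t(\eta_td_t-X_t)$ is a supermartingale. Apply Ville's inequality with $p=\alpha2^{-k}/(8(n+1))$ and use \eqref{eq:path}. Outside an event of probability $p$, every partial sum $S_t$ of the terms $\eta_td_t$ is at most $B_k$. These probabilities sum to $\alpha/4$ over $j$ and $k$.

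\paragraph{Step 4: summing over epochs.}
Number the rounds of the epoch from $1$. Since $\eta_t$ is nondecreasing within the epoch, summation by parts gives
\[
\sum_{t\le N}d_t=\frac{S_N}{\eta_N}+\sum_{t<N}S_t\Big(\frac1{\eta_t}-\frac1{\eta_{t+1}}\Big)\le\frac{B_k}{\eta_1}.
\]
Let $s^{(k)}$ be the value of $s_j$ at the end of epoch $k$, with $s^{(-1)}=1$, and put $R_k=B_k4^k/(c\,s^{(k-1)})$. Then $B_k/\eta_1\le R_k$, and Lemma \ref{lem:load} gives
\[
\sum_{t\le N}\rho_{t,j}\le2\Gamma_k\eps_kT_k+R_k-\frac N{2s^{(k)}} .
\]
For a complete epoch, the choice of $A_k$ gives $T_k/(2s^{(k)})\ge R_{k+1}$. In other words, the discount granted in one epoch pays for the start of the next. Summing over epochs, the terms $R_k$ telescope and
\[
\sum_{t\le T}\rho_{t,j}\le R_0+2\sum_{k\le K}\Gamma_kA_k2^k\le5\Gamma_KA_K2^K=5\Gamma_K\eps_KT_K. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
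Fix $k\le K$. Consider the features whose resolution is doubled from $\sigma/2$ to $\sigma$ during epoch $k$, up to round $T$, and suppose there is at least one. Then $\eps_k\le1/\sigma$. At the time of doubling, each of them lies in some $J_\tau$ with $\tau|J_\tau|>\eps_k\sigma/2$.

Take the smallest $\tau$ that occurs in this way, and let $J$ be the set $J_\tau$ at the last round considered. The sets $J_\tau$ grow with time and shrink as $\tau$ increases. So $J$ contains all these features, and $\tau|J|>\eps_k\sigma/2$.

Put $b=4(D+D'/\sigma)/\sigma$. If at least half of $J$ had $\delta_j>b$, then
\[
\sum_j\delta_jm_j>\frac{b\,\tau|J|}2>\eps_k\Big(D+\frac{D'}\sigma\Big)\ge\eps_k(D+D'\eps_k),
\]
contrary to the hypothesis. Hence $|J|\le2\,\#\{j:\delta_j\le b\}$. Summing over $k$ completes the proof.
\end{proof}

\subsection{Lazy implementation}\label{app:impl}

We show that $T$ rounds with $N$ reads take $O((N+T+n\LL^2)\LL)$ operations. There are $O(\LL)$ epochs, levels and thresholds.

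Group the features $j\ge1$ into buckets by level, and give the dummy its own bucket. If a bucket is not read in a round, its vectors $v_j$ are unchanged and its weights $a_j$ are all multiplied by the same factor. We therefore store $a_j=\gamma\tilde a_j$, with one multiplier $\gamma$ per bucket, together with the sum of the $\tilde a_j$ in each bucket. The numbers $W_\ell$ and $H$, the common factors, and
\[
\sum_iw_ie_i=\sum_{i\text{ read}}w_i\ip{g_i}{v_i}+\lambda(1-w_0)-\eps_kH
\]
then take $O(\LL)$ operations per round, plus $O(1)$ per read.

Each bucket also keeps a clock, which advances by $\gamma/(T_k\sum_ia_i)$ in step 2 of each round. Suppose feature $j$ is left untouched while the clock advances by $u$. Then $m_j$ grows by $u\tilde a_j$, and $\sum_t\beta_{t,j}$ grows by $T_ku\tilde a_jv_j$. Both can be brought up to date when $j$ is next touched. A balanced search tree orders the features of the bucket by the clock value at which they reach their next threshold. Each entry into a set $J_\tau$ is thus detected in the correct round, at cost $O(\LL)$.

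Keep each $J_\tau$ as a list. Since $\psi_j$ and $\tau$ are powers of two, the requirement in \eqref{eq:rule} changes only when $\lceil\log_2|J_\tau|\rceil$ does. It suffices to check each new member and to rescan the list at those moments. This makes $O(n)$ checks per threshold and epoch.

A feature is touched when it is read, checked or promoted, at the ends of an epoch, and when $\bar\beta_T$ is returned. There are $O(N+n\LL^2)$ touches in total. Each costs $O(\LL)$, including any change of bucket.

\subsection{Proofs of the main results of Section \ref{sec:soft}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let round $T$ lie in epoch $K$. Then $4^K\le T$, $A_K\lesssim\LL$ and $\Gamma_K\lesssim\LL^2$. If $K\ge1$, then $T_K\le8T_{K-1}\le8T$, so
\begin{equation}\label{eq:size}
\Gamma_K\eps_KT_K=\Gamma_K\sqrt{A_KT_K}\lesssim\LL^{5/2}\sqrt T .
\end{equation}
If $K=0$, the regret and accuracy bounds are trivial, because $T\le A_0\lesssim\LL$ and each round contributes at most $3$.

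\paragraph{Claim (i).}
Write $\beta_j=w_j^*v_j^*$ with $w_j^*=\Omega_j(\beta_j)$ and $v_j^*\in V_j$, and put $w_0^*=1-\Omega(\beta)$. By convexity,
\begin{equation}\label{eq:lin}
f_{y_t}(x_t^\top\beta_t)+\sum_j\lambda_jw_{t,j}-f_{y_t}(x_t^\top\beta)-\lambda\Omega(\beta)\le\sum_jw_j^*\rho_{t,j}.
\end{equation}
Since $\lambda\Omega(\beta_t)\le\sum_j\lambda_jw_{t,j}$, the claim follows from Lemma \ref{lem:regret} and \eqref{eq:size}.

\paragraph{Claim (ii), accuracy.}
Let $(x_t^\circ,y_t^\circ)$ be the sample before replacement. The variables
\[
F(\beta_t)-F(\beta^\star)-f_{y^\circ_t}(x_t^{\circ\top}\beta_t)+f_{y_t^\circ}(x_t^{\circ\top}\beta^\star)
\]
are martingale differences bounded by $4$. By the maximal Azuma inequality, outside an event of probability $\sum_ke^{-B_k}\le\alpha/4$, their partial sums within each epoch $k$ are at most $4\sqrt{2T_kB_k}\le\eps_kT_k$. A replacement changes the loss difference by at most $4$. Apply \eqref{eq:lin} and Lemma \ref{lem:regret} with $\beta=\beta^\star$. With probability at least $1-\alpha/2$, for all $T$,
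\begin{equation}\label{eq:self}
\sum_{t\le T}\Big(F(\beta_t)+\sum_j\lambda_jw_{t,j}-P^\star\Big)\le7\Gamma_K\eps_KT_K+4C .
\end{equation}
Each summand is at least $P(\beta_t)-P^\star$, so the accuracy bound follows from convexity and \eqref{eq:size}.

\paragraph{Claim (ii), cost.}
By Lemma \ref{lem:growth}(i), each summand in \eqref{eq:self} is also at least $\sum_j\delta_jw_{t,j}\ge0$. Apply \eqref{eq:self} at any round of an epoch $k\le K$, up to round $T$, and divide by $T_k\ge\eps_k^{-2}$. This gives the hypothesis of Lemma \ref{lem:count} with $D=7\Gamma_K$ and $D'=4C$.

A feature $j$ with $\delta_j>0$ is counted on the right side of that lemma only if $\sigma\le56\Gamma_K/\delta_j$ or $\sigma^2\le32C/\delta_j$. Only values with $\sigma^2\le4^K\le T$ occur as resolutions. Multiplying by $\sigma^2$ and summing the geometric series over $\sigma$, we find that at round $T$
\[
\sum_js_j^2\lesssim n+(K+1)\Gamma_K^2\,\Xi\lesssim\LL^5\,\Xi .
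\]
Here the dummy accounts for the term $T$ in $\Xi$, and $\Xi\ge n$ because $\delta_j\le1$.

Let $n_t\le n$ be the number of reads in round $t$. In epoch $k$ we have $\E_tn_t\le H_t4^{-k}\sum_js_j^2$, and resolutions never decrease. Lemma \ref{lem:load} therefore gives
\[
\sum_{t\le T}\E_tn_t\le(K+1)\Gamma_KA_K\sum_js_j^2\lesssim\LL^9\,\Xi .
\]
Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\big(\sum_t(n_t-2\E_tn_t)/n\big)$ is a supermartingale. Outside an event of probability $\alpha/4$, we have $\sum_{t\le T}n_t\le2\sum_{t\le T}\E_tn_t+n\ln(4/\alpha)$ for all $T$. This bounds the reads, and Appendix \ref{app:impl} bounds the operations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pred}]
Treat the nonempty levels independently. The features of level $\ell$ have resolution $\sigma_\ell=2^{k-\ell}$. If there are at most $\lceil W_\ell\sigma_\ell\rceil$ of them, compute their contribution to $x_t^\top\beta_t$ exactly. Otherwise draw $\lceil W_\ell\sigma_\ell\rceil$ of them independently with probabilities $w_j/W_\ell$, and average the values $W_\ell\ip{x_{t,j}}{v_j}$.

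The sum $\hat z_t$ over levels lies in $[-1,1]$. It has mean $x_t^\top\beta_t$ and variance at most $\sum_\ell W_\ell/\sigma_\ell=\eps_kH_t$. By smoothness, the expected additional loss is at most $\eps_kH_t/2$. Lemma \ref{lem:load} and the maximal Azuma inequality, used as above, bound the total additional loss by $O(\Gamma_K\eps_KT_K)$ outside an event of probability $\alpha/4$. This proves the first claim.

On the event \eqref{eq:self} with $C=0$, Lemma \ref{lem:count} shows that at most $2(K+1)(\kappa_\delta+1)$ features have $s_j>28\Gamma_K/\delta$. Their levels cost $\Ot((\kappa_\delta+1)T)$ reads. In each round the other levels cost at most
\[
\sum_\ell(1+W_\ell\sigma_\ell)\le K+1+(28\Gamma_K/\delta)^2\eps_kH_t .
\]
By Lemma \ref{lem:load}, this sums to $\Ot(T+\sqrt T\delta^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Run Algorithm 1 for $\Ot(r^{-4})$ rounds with failure probability $\alpha/2$. Within the stated cost, this gives $\bar\beta$ with $\Omega(\bar\beta)\le1$ and $P(\bar\beta)-P^\star\le r^2/2$.

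We estimate $x^\top\bar\beta$ by Maurey's sampling method. For each fresh sample, draw $r^{-2}$ independent indices with probabilities $\Omega_j(\bar\beta_j)$, giving the remaining mass to the dummy. Let $\tilde z$ be the average of the values $\ip{x_j}{\bar\beta_j}/\Omega_j(\bar\beta_j)$, where the dummy has value $0$. Then $|\tilde z|\le1$ and $\E|\tilde z-x^\top\bar\beta|\le r$. By Lemma \ref{lem:growth}(ii), the vector $f_y'(\tilde z)x_j$ has mean within $2r$ of $\nabla_jF(\beta^\star)$.

Run $I=1+\log_2(1/r)$ stages, indexed by $u=1,\frac12,\dots,r$. In stage $u$, for each $j$ not yet in $\mathcal S$, average this vector over $\lceil8u^{-2}\ln(4nI/\alpha)\rceil$ fresh samples, shared by all $j$. Call the average $\tilde g_j$, and add $j$ to $\mathcal S$ if $\lambda-\Omega_j^D(\tilde g_j)>4u$.

We have $\Omega_j^D\le\|\cdot\|$. By the vector Hoeffding inequality, with probability at least $1-\alpha/2$, every tested quantity is within $u+2r\le3u$ of $\delta_j$. So each discarded feature has $\delta_j>r$, and each survivor of stage $u$ has $\delta_j\le7u$. This proves the inclusions. It also shows that testing feature $j$ costs $\Ot(\min\{r^{-2},\delta_j^{-2}\})$. Computing all the values $\tilde z$ costs $\Ot(n+r^{-4})$.

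Finally, let $z$ agree with $\bar\beta$ on $\mathcal S$ and vanish elsewhere, and put $\hat\beta=\bar\beta-z$. Lemma \ref{lem:growth}(i) gives $\Omega(z)\le r/2$. Lemma \ref{lem:growth}(ii) gives $\Omega_j^D(\nabla_jF(\bar\beta))\le\lambda$ for $j\in\mathcal S$. By smoothness,
\[
P(\hat\beta)\le P(\bar\beta)-\ip{\nabla F(\bar\beta)}z-\lambda\Omega(z)+\tfrac12\Omega(z)^2\le P(\bar\beta)+r^2/8. \qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In both parts $y=1$ and the $x_j$ are independent signs with means $\mu_j$. Reading a new entry of feature $j$ is then a fresh draw from source $j$. Let $\mathbf e_j$ be the $j$-th basis vector and $\hat\beta$ the output of the algorithm.

\paragraph{Claim (i).}
Take $\mu_j=4(\lambda-\delta_j)$. Then $-\partial_jF(0)=\lambda-\delta_j$, so $0$ is a minimizer and the margins are as prescribed. Let the $j$-th alternative change only $\mu_j$, to $\mu_j'=4(\lambda+8\eps)\le3/4$.

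Under this alternative, $-\partial_jF(b\mathbf e_j)$ equals $\lambda+8\eps$ for $0\le b\le3/4$ and is negative at $b=1$. It therefore equals $\lambda$ at some $b\in(3/4,1)$. For $i\ne j$, independence gives $|\partial_iF(b\mathbf e_j)|\le\mu_i/4\le\lambda$. Thus $b\mathbf e_j$ is a minimizer, the alternative is admissible, and $P^\star\le P(0)-6\eps$. By convexity, $P(\beta)\ge P(0)-8\eps\max\{\beta_j,0\}$. Every $\eps$-optimal point therefore has $\beta_j\ge5/8$.

So the event $E_j=\{\hat\beta_j>1/2\}$ has probability at least $3/4$ under the $j$-th alternative. These events are disjoint because $\|\hat\beta\|_1\le1$. Under the original distribution, all but at most one of them have probability at most $1/2$. For those $j$, change of measure and \eqref{eq:KL} give $\E[N_j](\delta_j+8\eps)^2\gtrsim\mathrm{kl}(\frac12,\frac34)$.

\paragraph{Claim (ii).}
Take $\mu_j=2(\lambda-\delta_j)$. Again $0$ is a minimizer with the prescribed margins. If $\delta_j^2>2\eps$, Lemma \ref{lem:growth}(i) shows that $\eps$-optimal points have $|\beta_j|\le\eps/\delta_j<\delta_j/2$.

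Change $\mu_j$ to $\mu_j'=2(\lambda+\delta_j)\le1/2$. At $2\delta_j\mathbf e_j$ we now have $-\partial_jF=\lambda$, and $-\partial_iF=\mu_i(1-2\delta_j\mu_j')/2\in[0,\lambda]$ for $i\ne j$. This point is a minimizer, with value $P(0)-\delta_j^2$. Since $P(\beta)\ge P(0)-\delta_j\max\{\beta_j,0\}$, all $\eps$-optimal points have $\beta_j>\delta_j/2$. Change of measure for the event $\{\hat\beta_j>\delta_j/2\}$, together with \eqref{eq:KL}, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:elim}]
Let $\Lambda_\mu$ be the equal mixture of two kinds of samples.
\begin{itemize}
\item[(a)] $y=1$, $x_1$ is a sign with mean $\mu$, and $x_j=\frac12-16\delta$ for $j\ge2$.
\item[(b)] $y=0$, $x_1=48\delta$, and $x_j=(\zeta+\zeta_j-1)/3$ for $j\ge2$, where $\zeta,\zeta_2,\dots,\zeta_n$ are independent uniform signs.
\end{itemize}
Put $s=\sum_{j\ge2}\beta_j$ and $q=48\delta\beta_1-s/3$. Consider a point with $|\beta_1|\le1/2$ and $\sum_{j\ge2}|\beta_j|\le18\delta$. There $|x^\top\beta|<3/4$ in case (a), and $|x^\top\beta|\le42\delta<1/4$ in case (b). Near such a point the loss is linear in case (a) and quadratic in case (b), so
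\[
F(\beta)=\mathrm{const}-\frac{\mu\beta_1+(\frac12-16\delta)s}8+\frac14\Big(q^2+\frac{s^2}9+\frac19\sum_{j\ge2}\beta_j^2\Big).
\]
This quadratic is strictly convex, and
\[
\partial_1F+\lambda=24\delta q-\frac{\mu-\frac12}8,\qquad
\partial_jF+\lambda=2\delta-\frac q6+\frac{s+\beta_j}{18}\quad(j\ge2).
\]

For $\mu=\frac12+1152\delta^2$, take $\beta=\mathbf e_1/8$. Then $q=6\delta$, the first expression vanishes, and the second equals $\delta$. This point is the unique minimizer, and all features $j\ge2$ have margin $\delta$.

For $\mu'=\frac12+3456\delta^2$, take $\beta_j=18\delta/n$ for $j\ge2$ and $\beta_1=(18\delta+s/3)/(48\delta)\le1/2$. Then $q=18\delta$ and both expressions vanish. This point is the unique minimizer, and it has full support.

Both distributions are admissible. By \eqref{eq:KL}, $\mathrm{KL}(\Lambda_\mu,\Lambda_{\mu'})\lesssim\delta^4$. By Pinsker's inequality, for a small absolute $c_0$, the laws of the first $\lfloor c_0\delta^{-4}\rfloor$ samples are within $1/4$ in total variation. Under $\Lambda_{\mu'}$, a safe rule discards nothing with probability at least $3/4$. Under $\Lambda_\mu$, it therefore discards nothing during these samples with probability at least $1/2$.
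\end{proof}

\end{document}
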